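# The Exact Worst-Case Rate of Orthogonal-Space SVGD Is Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal-space Stein variational gradient descent (O-SVGD), introduced by Zhang, Liu and Tong, samples under an equality constraint by projecting kernel velocity fields onto level sets. Its Fisher divergence decays like $\widetilde O(1/T)$. For the Langevin version of the method, this yields a sampling error of $\widetilde O(T^{-1/2})$. The corresponding step for O-SVGD was left open. We show that it fails, and we find the true rate. For Gaussian conditional laws on plane curves of unit $C^m$ norm, $m\ge2$, the worst-case error of mean-field O-SVGD with an RBF kernel is $\Theta((\log T)^{3/2-m})$. The lower bound holds with Poincaré constant $2$, from a warm start, and for the single test function $\sin x$. No kernel with bounded derivatives of all orders gives a polynomial rate. The projection is responsible for the loss: a different tangent kernel, which needs no Hessian of the constraint, achieves $\widetilde O(T^{-1/2})$ on the same class. We also separate the two kernels for finitely many particles with a uniform initialization.

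## 1 Introduction

Guarantees for sampling algorithms are often proved in two steps. One first bounds a Fisher divergence along the dynamics, and then converts that bound into an error for expectations. The second step decides whether the guarantee says anything about the samples.

Consider sampling a density $\pi$ conditioned on $g=0$. Zhang, Liu and Tong [1] proposed a flow that drives $g$ to zero while decreasing the KL divergence in the directions orthogonal to $\nabla g$. It has two implementations, O-Langevin and O-SVGD. For both, they showed that an orthogonal-space Fisher divergence $F_\perp$ reaches $O(\log T/T)$ by time $T$. For O-Langevin, a Poincaré inequality then gives the error $O(\sqrt{\log T/T})$. They left open what should replace this inequality for O-SVGD [1, Section 5.2].

In this paper we answer the question for the family of targets used in the synthetic experiment of [1]. The constraint is a graph $y=G(x)$, and $x$ is standard Gaussian on every level set. Our contributions are as follows.

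- **The exact rate.** Over graphs of unit $C^m$ norm, the worst-case error of O-SVGD is $\Theta((\log T)^{3/2-m})$ (Corollary 5.4). Under a curvature bound alone, error $\varepsilon$ therefore takes time $\exp(\Theta(\varepsilon^{-2}))$.
- **A tangent kernel without this loss.** Replacing the projection by divergence-free tangent fields gives $O(\sqrt{\log T/T})$ on the same class, with the same scalar kernel. The resulting update is exact and uses only $\nabla g$, in any dimension.
- **A finite-particle separation.** On an explicit curve of curvature $O(1/\epsilon)$, uniformly initialized O-SVGD particles barely move until time $\exp(\epsilon^{-1/15})$. The error bound for the new kernel does not depend on $\epsilon$ (Theorem 6.1).

## 2 Related Work

**Sampling with Equality Constraints.** Jeon, Muehlebach and Tao [2] improved the Langevin theory of [1] to exponential convergence. The projected kernel of O-SVGD has been adopted in robot motion planning [3, 4]. Its Hessian term is dropped in [4] and in the largest experiment of [1]. We know of no earlier lower bound for O-SVGD, and no earlier published rate for its sampling error.

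**Rates for Unconstrained SVGD.** Sufficiently regular kernels admit no Stein log-Sobolev inequality [5, 6]. This obstructs exponential decay of the KL divergence, but it allows polynomial rates for fixed test functions. Sharp local polynomial rates are known for Riesz kernels on the torus [7]. Gorham and Mackey [8] showed that kernel Stein discrepancies can overlook mass escaping to infinity. Our hard initial laws are instead within a factor $2$ of the target on each level. Our upper bound follows their strategy of smoothing a solution of the Stein equation, with an additional quadratic cancellation. Our finite-particle upper bound uses the joint-entropy argument of Banerjee, Balasubramanian and Ghosal [9].

**Tangent Fields and Locking.** Matrix-valued SVGD kernels are due to [10]. The divergence-free fields we use are classical tangential derivatives [11], and similar fields serve as nonreversible drifts in [12]. Our lower bounds resemble locking in finite element methods [13] and the trapping of gradient flows by wiggly energies [14]. Here the conditional energy is $x^2/2$, and the oscillation enters only through the permitted velocities.

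## 3 Preliminaries

**O-SVGD.** Write $s_\pi=\nabla\log\pi$, $\mathcal A_\pi\phi=s_\pi^\top\phi+\nabla\cdot\phi$ and $D=I-\nabla g\nabla g^\top/|\nabla g|^2$. Let $\Pi_z$ be the conditional measure on $\mathcal G_z=\{g=z\}$. Its surface density is proportional to $\pi/|\nabla g|$.

Unless stated otherwise, $k(\mathbf x,\mathbf x')=\exp(-|\mathbf x-\mathbf x'|^2/2\sigma^2)$ with fixed $\sigma>0$. Let $\mathcal H$ be the space of vector fields with components in its RKHS. We write $\|\cdot\|$ for RKHS norms. A particle with law $q_t$ moves with velocity
$$-\psi(g)\frac{\nabla g}{|\nabla g|^2}+Du_t,\qquad\text{where}\quad\langle u_t,u\rangle=\mathbb E_{q_t}[\mathcal A_\pi(Du)]\quad\forall u\in\mathcal H .$$
The second term is SVGD with the kernel $k(\mathbf x,\mathbf x')D(\mathbf x)D(\mathbf x')$, and $F_\perp(q_t)=\|u_t\|^2$. We take $\psi(z)=\alpha\,\mathrm{sign}(z)|z|^{1+\beta}$ with $\alpha>0$ and $\beta\in[0,1]$. An empirical measure $q_0$ gives the finite-particle system. Constants $c,C$ depend only on $m$, $\alpha$ and the kernel.

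**Graph Constraints.** In the plane, let
$$g(x,y)=y-G(x),\qquad \pi(x,y)\propto\exp\big(-x^2/2-g(x,y)^2/2\big).$$
The synthetic experiment of [1] is the case $G(x)=-x^3$. We always take $G$ smooth with bounded derivatives of all orders.

We use the area-preserving coordinates $(x,z)$ with $z=g$. Under each $\Pi_z$, the variable $x$ has the standard Gaussian law $\gamma$. Put $\tau=(1,G')$ and $b=1/(1+G'^2)$. Then
$$Du=v_u\tau,\qquad v_u=b\,(u_1+G'u_2),\qquad \mathcal A_\pi(v\tau)=\mathcal Av:=\partial_xv-xv,\tag{1}$$
where $u$ is evaluated at $(x,z+G(x))$. The dynamics become
$$\dot x=v_{u_t}+\psi(z)\,bG',\qquad\dot z=-\psi(z),\qquad\langle u_t,u\rangle=\mathbb E_{q_t}[\mathcal Av_u].\tag{2}$$
The functional $u\mapsto\mathcal Av_u(x,z)$ and its derivatives grow at most linearly in $x$. Picard iteration on the displacement field therefore gives a unique global solution when $\mathbb E_{q_0}|x|<\infty$ and $|z|\le1$.

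**Problem Class and Error.** For an integer $m\ge2$, let $\mathcal C_m$ consist of the functions $G$ with
$$|G^{(j)}(x)|\le1\quad(0\le j\le m),\qquad|xG'(x)|\le1 .$$
On this class $1\le|\nabla g|^2\le2$, and every $\Pi_z$ satisfies the Poincaré inequality with constant $2$. The regularity condition on $g$ in [1, Section 5.2] holds on $\{|g|\le1\}$ with $C_0=3$.

A law $q_0$ is a *warm start* if $|z|\le1$ almost surely and the conditional density of $x$ given $z$ lies between $\gamma/2$ and $2\gamma$. We measure the error by
$$\Delta(q)=\sup_{|\xi|\le1}\big|\mathbb E_q[e^{i\xi x}]-\mathbb E_{\Pi_0}[e^{i\xi x}]\big| .$$
It vanishes only if $x\sim\gamma$. Our lower bounds concern $\mathbb E_q[\sin x]$, so they also apply to the bounded-Lipschitz and Wasserstein distances.

## 4 Main Construction

Section 4.1 identifies an obstruction in the velocities (1). Section 4.2 turns it into a nearly stationary law with the wrong expectations. Section 4.3 gives a kernel that avoids it.

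### 4.1 Velocities on a Wrinkled Curve

To translate mass at unit speed, (1) requires $u_1+pu_2=1+p^2$ at slope $p=G'$. A line meets a parabola at most twice. So if the curve passes through nearly the same point with three different slopes, a slowly varying $u$ cannot translate mass along it. It must compress the mass somewhere, and entropy resists the compression.

The next lemma is a dual form of this observation, for wrinkles with slopes of order $\theta$. It allows $u$ to depend arbitrarily on the height. This is necessary, because polynomials in the rescaled height have only polynomially large norm.

**Lemma 4.1.** *There is a smooth $2\pi$-periodic function $\chi$ with the following property. For every $\theta\in(0,1]$ there is a smooth $2\pi$-periodic function $w$, with mean $\theta^2$ and $|w|\le C$, such that*
$$\int_0^{2\pi}wV\,dr=\int_0^{2\pi}wV'\,dr=0\qquad\text{whenever}\qquad V=\frac{U_1(\chi)+\chi'\,U_2(\chi)}{1+\theta^2\chi'^2}$$
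*for smooth functions $U_1,U_2$.*

### 4.2 False Equilibria

We take $G(x)=\theta\epsilon\chi(x/\epsilon)$ with $\theta\asymp\epsilon^{m-1}$, cut off for large $|x|$. We then choose a density ratio $h$ with $h'\propto\epsilon^{-1}w(x/\epsilon)\cos x$. The mean of $w$ creates a slowly varying error of size $\theta^2/\epsilon$. The first identity of Lemma 4.1 hides this error from O-SVGD. The second prevents the small remaining velocity from growing.

**Proposition 4.2.** *There is $c_1>0$ such that the following holds for small $\epsilon$, with $\delta=e^{-c_1/\epsilon^2}$. There are $G\in\mathcal C_m$, with $|G'''|+|G''''|\le C\epsilon^{-2}$, and a smooth function $h$ with*
$$\tfrac12\le h\le2,\qquad\int h\,d\gamma=1,\qquad\int h\sin x\,d\gamma\ge c\,\epsilon^{2m-3},$$
*such that, at $z=0$ and for all $u\in\mathcal H$,*
$$\Big|\int(\mathcal Av_u)\,h\,d\gamma\Big|\le\delta\|u\|,\qquad\int v_u\,(\mathcal Av_u)'\,h\,d\gamma\le\delta\|u\|^2.\tag{3}$$
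*For any other kernel with bounded derivatives of all orders, the same holds with $\delta=\epsilon^N$, for every fixed $N$ and small enough $\epsilon$.*

### 4.3 A Practical Alternative

In $\mathbb R^d$, the fields $X_{ij}=\partial_jg\,e_i-\partial_ig\,e_j$ are divergence free and orthogonal to $\nabla g$. Define
$$W(\mathbf x,\mathbf x')=\sum_{i<j}X_{ij}(\mathbf x)X_{ij}(\mathbf x')^\top=\big(\nabla g(\mathbf x)^\top\nabla g(\mathbf x')\big)I-\nabla g(\mathbf x')\nabla g(\mathbf x)^\top .$$
We call SVGD with the kernel $kW$ and the same normal drift *wedge SVGD*. Since $\nabla\cdot X_{ij}=0$, its tangential velocity is exactly
$$\mathbb E_{\mathbf x'\sim q_t}\Big[W(\mathbf x,\mathbf x')\big(k(\mathbf x,\mathbf x')s_\pi(\mathbf x')+\nabla_{\mathbf x'}k(\mathbf x,\mathbf x')\big)\Big].$$
This costs $O(d)$ per pair of particles and contains no second derivative of $g$. The associated Fisher divergence is
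$$F_\wedge(q)=\sum_{i<j}\ \sup_{\|\phi\|\le1}\big(\mathbb E_q[\mathcal A_\pi(\phi X_{ij})]\big)^2,$$
where $\phi$ ranges over the scalar RKHS.

**Proposition 4.3.** *Let $d\ge2$, let $g$ and $\pi>0$ be smooth, and let $\mathcal G_0$ be compact and connected with $\nabla g\ne0$ on it. A probability measure $q$ on $\mathcal G_0$ satisfies $F_\wedge(q)=0$ if and only if $q=\Pi_0$.*

For plane graphs, $X_{12}=\tau$. Wedge SVGD is then (2) with scalar $u$ and $v_u=u$.

## 5 Theoretical Analysis

We first bound the error in terms of each Fisher divergence, and then analyze the flows.

### 5.1 From Fisher divergence to sampling error

**Proposition 5.1.** *Let $q$ be a probability measure on $\{|z|\le1\}$ with $\mathbb E_q|x|<\infty$.*

1. *If $G\in\mathcal C_m$, then for every $\Omega\ge1$,*
$$\Delta(q)\le Ce^{C\Omega^2}\sqrt{F_\perp(q)}+C\,\Omega^{3-2m}.$$
2. *If only $|G|,|G'|\le1$ is assumed, then for every integer $N\ge1$,*
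$$\Delta(q)\le C\sqrt{NF_\wedge(q)}+Ce^{-N}.$$

For small $F_\perp$, the first part gives $\Delta\le C(\log(1/F_\perp))^{3/2-m}$. Proposition 4.2 shows that this modulus is optimal. On $\mathcal C_m$, it is thus the sharp substitute for the Poincaré step of [1].

### 5.2 Convergence rates

The Fisher divergences themselves decay quickly.

**Proposition 5.2.** *Let $G\in\mathcal C_2$ and let $q_0$ be a warm start. Then $\int_0^\infty F_\perp(q_t)\,dt\le3$ for O-SVGD, and $\int_0^\infty F_\wedge(q_t)\,dt\le3$ for wedge SVGD.*

A weak discrepancy need not imply slow dynamics, because the flow might leave a false equilibrium quickly. The second inequality in (3) rules this out.

**Theorem 5.3.** *For every $m\ge2$ and all large $T$, there are $G\in\mathcal C_m$ and a warm start $q_0$, with $\mathrm{KL}(q_0\|\pi)\le5\log T+C$, such that O-SVGD satisfies, for every $t\le T$,*
$$|g|\le T^{-5}\ \text{ a.s.},\qquad F_\perp(q_t)\le T^{-7},\qquad\mathbb E_{q_t}[\sin x]-\mathbb E_{\Pi_0}[\sin x]\ge c\,(\log T)^{3/2-m}.$$
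*These three conclusions also hold for a warm start supported on $\mathcal G_0$.*

Define the worst-case error of O-SVGD at its best stopping time by
$$\mathcal E_m^\perp(T)=\sup_{G\in\mathcal C_m}\ \sup_{q_0\text{ warm}}\ \min_{t\le T}\Delta(q_t).$$
Define $\mathcal E_m^\wedge(T)$ in the same way for wedge SVGD.

**Corollary 5.4.** *For every $m\ge2$ and all large $T$,*
$$c\,(\log T)^{3/2-m}\le\mathcal E_m^\perp(T)\le C\,(\log T)^{3/2-m},\qquad\mathcal E_m^\wedge(T)\le C\sqrt{\frac{\log T}{T}} .$$
*If the RBF kernel is replaced by any kernel with bounded derivatives of all orders, such as an inverse multiquadric, then $\mathcal E_m^\perp(T)\ge T^{-o(1)}$.*

Thus no bound on finitely many derivatives of the constraint gives O-SVGD a uniform polynomial rate.

## 6 A Finite-Particle Example

The initial law in Theorem 5.3 is tailored to the constraint. With steeper wrinkles, O-SVGD stalls from an ordinary initialization. Take
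$$G(x)=\frac\epsilon3\Big(\sin\frac x\epsilon+\sin\frac{2x}\epsilon\Big).\tag{4}$$
The curvature is $O(1/\epsilon)$. Since $|G'|\le1$, the Poincaré inequality still holds with constant $2$. Below, $W_\infty$ is the $\infty$-Wasserstein distance.

**Theorem 6.1.** *Let $G$ be given by (4) with $\epsilon$ small, and let $q_0$ be supported on $\mathcal G_0$.*

1. *Suppose the $x$-marginal of $q_0$ is within $W_\infty$-distance $\epsilon^2$ of the uniform law on $[1,2]$. Then every O-SVGD particle satisfies $|x_t-x_0|\le\epsilon^{3/2}$ for all $t\le\exp(\epsilon^{-1/15})$. In particular, $\Delta(q_t)\ge0.8$ during this time.*
2. *Suppose $q_0$ consists of $n$ particles with independent $x$-coordinates, uniform on $[1,2]$. Then, for $T\ge2$, wedge SVGD satisfies*
$$\frac1T\int_0^T\mathbb E\,\Delta(q_t)\,dt\le C\sqrt{\Big(\frac1T+\frac1n\Big)\log T}.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, the particles of part 2 meet the hypothesis of part 1 with probability at least $1-2e^{-2n\epsilon^4}$. Adding particles therefore does not help O-SVGD.

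## 7 Conclusion and Limitations

The polynomial error rate of O-Langevin does not extend to O-SVGD. On $C^m$ graph constraints, the exact worst-case rate is $(\log T)^{3/2-m}$. Divergence-free tangent fields restore the rate $\widetilde O(T^{-1/2})$ and remove the Hessian from the update.

Our rates concern continuous time, a fixed bandwidth and plane curves. The sharp exponent may differ in higher dimensions. The hard instance depends on $T$, as is usual for worst-case bounds, and we do not determine the asymptotic rate of each fixed instance. The exponent $1/15$ is not optimized. We have not tested wedge SVGD numerically.

## A Proofs

We use the following standard facts about the RBF space.

- Its squared norm is a constant multiple of $\int|\hat u(\xi)|^2e^{\sigma^2|\xi|^2/2}d\xi$.
- Norms multiply under tensor products. In one variable, the functions $(y/\sigma)^je^{-y^2/2\sigma^2}/\sqrt{j!}$ form an orthonormal basis.
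- We have $|u|\le\|u\|$, and each derivative of $u$ is bounded by a constant times $\|u\|$. Also, $u$ extends to an entire function, which on each complex ball is bounded by a constant times $\|u\|$.

The *spectrum* of a function is the support of its Fourier transform, and $\|\cdot\|_2$ is the norm of $L^2(dx)$.

### Proof of Lemma 4.1

Let $I=[1/8,1/4]$. Choose $\chi$ and five disjoint closed intervals $J_1,\dots,J_5\subset(0,2\pi)$, each mapped bijectively onto $I$, such that

- $\chi'=i$ on $J_i$ for $i=1,2,3$;
- $\chi(r)=(r-1)^2/2$ on $J_4\cup J_5$, with one interval on each side of $1$.

Elsewhere $\chi$ is any smooth periodic extension.

Write $P=\chi'$ and $b=1/(1+\theta^2P^2)$. Let $P_i(\eta)$ and $b_i(\eta)$ be their values at the point of $J_i$ where $\chi=\eta$. Then $P_4=-P_5$ and $b_4=b_5=1/(1+2\theta^2\eta)\ge2/3$.

Fix a smooth function $M$, compactly supported in the interior of $I$, with $\int M=2\pi$. Set
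$$\mu_4=\mu_5=\frac{M'}{2(2b_4-1)}.$$
Determine $\mu_1,\mu_2,\mu_3$ from the Vandermonde system
$$\sum_{i=1}^5\mu_i=0,\qquad\sum_{i=1}^5\mu_iP_i=0,\qquad\sum_{i=1}^5\mu_iP_i^2=M .$$
All $\mu_i$ are smooth, compactly supported in the interior of $I$, and bounded uniformly in $\theta$. Put $w=\mu_i(\chi)|P|/b$ on $J_i$, and $w=0$ on the rest of the period.

Substituting $\eta=\chi(r)$ gives
$$\int w\,dr=\int_I\sum_i\mu_i(1+\theta^2P_i^2)\,d\eta=2\pi\theta^2,\qquad\int wV\,dr=\int_I\sum_i\mu_i(U_1+P_iU_2)\,d\eta=0 .$$
Next,
$$V'/b=PU_1'+P^2U_2'+\chi''\big(-2\theta^2bP\,U_1+(2b-1)U_2\big).$$
We have $\chi''=0$ on $J_1,J_2,J_3$ and $\chi''=1$ on $J_4,J_5$. The terms in $U_1'$ sum to zero, and the terms in $U_1$ cancel between $J_4$ and $J_5$. Hence
$$\int wV'\,dr=\int_I(MU_2'+M'U_2)\,d\eta=0.\qquad\square$$

### Proof of Proposition 4.2

Write $\mathsf n$ for any quantity that is $O(e^{-c/\epsilon^2})$. For a general kernel, $\mathsf n$ instead means $O(\epsilon^N)$ for every $N$. In both cases $\mathsf n$ absorbs powers of $1/\epsilon$.

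Let $\theta=c_0\epsilon^{m-1}$, where $c_0>0$ is a small constant. Until Step 5, we take $G(x)=\theta\epsilon\chi(x/\epsilon)$, so that $|G^{(j)}|\le1$ for $j\le m$. Write $w_\epsilon(x)=w(x/\epsilon)$.

**Step 1: the density.** Expand $w=\theta^2+\sum_{j\ne0}w_je^{ijr}$ and define the real function
$$\tilde h(x)=\sum_{j\ne0}\sum_{\pm}\frac{w_j}{2i(j\pm\epsilon)}\,e^{i(j/\epsilon\pm1)x}.$$
By Cauchy–Schwarz, the moduli of its coefficients sum to at most $C$. Its frequencies have modulus at least $1/\epsilon-1$, so $\int\tilde h\,d\gamma$ and $\int\tilde h\sin x\,d\gamma$ are $\mathsf n$. For a small constant $a>0$, set
$$h=1+a\Big(\frac{\theta^2}{\epsilon}\sin x+\tilde h-\int\tilde h\,d\gamma\Big),\qquad\text{so that}\qquad h'=\frac a\epsilon\,w_\epsilon\cos x .$$
Then $\int h\,d\gamma=1$ and $|h-1|\le Ca\le1/2$. Moreover,
$$\int h\sin x\,d\gamma\ge c\,\theta^2/\epsilon-\mathsf n\ge c\,\epsilon^{2m-3}.$$

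**Step 2: averaging.** Let $\varrho$ be the square root of the Gaussian density. Put $f=\varrho v_u$ and $\Lambda=1/(4\epsilon)$. We claim that if $\phi\in L^2$ has spectrum in $[-2\Lambda,2\Lambda]$, then
$$\Big|\int w_\epsilon\,\phi\,F\,dx\Big|\le\mathsf n\,\|\phi\|_2\|u\|\qquad\text{for }F\in\{f,\ f',\ xf\}.\tag{5}$$

Let $\tilde u$ be $\varrho u$ or $x\varrho u$, so that $v_{\tilde u}$ is $f$ or $xf$. Let $\mathsf P$ be the Fourier projection onto $[-\Lambda,\Lambda]$ in $x$, at fixed $y$, and put $u^\flat=\mathsf P\tilde u$. On the strip $\Sigma=\mathbb R\times[-1,1]$,
$$\|\tilde u-u^\flat\|_{H^2(\Sigma)}\le\mathsf n\|u\|.$$
For the RBF kernel, this holds because $\varrho$ and $x\varrho$ have Fourier transforms with Gaussian decay. Young's inequality then gives $\int|\widehat{\tilde u}|^2e^{c|\xi|^2}d\xi\le C\|u\|^2$. For a general kernel, it holds because each derivative of $\tilde u$ has $L^2(\Sigma)$ norm at most a constant times $\|u\|$.

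The trace inequality $\int\sup_{|y|\le1}|F|^2dx\le C\|F\|_{H^1(\Sigma)}^2$ and the bounds $|G|,|G'|,|G''|\le1$ now give
$$\|v_{\tilde u}-v_{u^\flat}\|_{H^1(\mathbb R)}\le\mathsf n\|u\|.$$
It therefore suffices to show that the integral in (5) vanishes for $F=v_{u^\flat}$ and $F=v_{u^\flat}'$.

Write $v_{u^\flat}(x)=V(x,x/\epsilon)$, where
$$V(x,r)=\frac{u_1^\flat(x,\theta\epsilon\chi(r))+\theta\chi'(r)\,u_2^\flat(x,\theta\epsilon\chi(r))}{1+\theta^2\chi'(r)^2}.$$
The integrand in (5) is $\Psi(x,x/\epsilon)$, where
$$\Psi=w(r)\phi(x)V\qquad\text{or}\qquad\Psi=w(r)\phi(x)\big(\partial_xV+\epsilon^{-1}\partial_rV\big).$$
In either case, $\Psi$ is a smooth periodic function of $r$ with values in $L^1(dx)$. Expand it as $\sum_j\Psi_j(x)e^{ijr}$. Each $\Psi_j$ has spectrum in $[-3\Lambda,3\Lambda]$. Since $3\Lambda<1/\epsilon$, we get $\int\Psi_je^{ijx/\epsilon}dx=0$ for $j\ne0$. For each fixed $x$, both $V$ and $\partial_xV$ have the form required in Lemma 4.1. Hence $\Psi_0=0$, and (5) follows.

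**Step 3: the first inequality in (3).** Integration by parts gives
$$\int(\mathcal Av_u)h\,d\gamma=-\frac a\epsilon\int w_\epsilon\,(\varrho\cos x)\,f\,dx .$$
Replacing $\varrho\cos x$ by $\mathsf P(\varrho\cos x)$ costs $\mathsf n\|u\|$. By (5), the whole integral is at most $\mathsf n\|u\|$ in modulus.

**Step 4: the second inequality in (3).** Put $Y=\varrho\mathcal Av_u=f'-xf/2$. Then
$$\|Y\|_2^2=\|f'\|_2^2+\tfrac14\|xf\|_2^2+\tfrac12\|f\|_2^2\ge\|f'\|_2^2 .$$
Integration by parts gives
$$\int v_u(\mathcal Av_u)'h\,d\gamma=-\int hY^2dx-\frac a\epsilon\int w_\epsilon\,(f\cos x)\,Y\,dx .$$
In the factor $f\cos x$, split $f=\mathsf Pf+(f-\mathsf Pf)$.

The function $(\mathsf Pf)\cos x$ has spectrum in $[-2\Lambda,2\Lambda]$ and $L^2$ norm at most $C\|u\|$. By (5), it contributes at most $\mathsf n\|u\|^2$. For the other part, $\|f-\mathsf Pf\|_2\le4\epsilon\|f'\|_2$, so it contributes at most $Ca\|Y\|_2^2$. Thus
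$$\int v_u(\mathcal Av_u)'h\,d\gamma\le\big(-\tfrac12+Ca\big)\|Y\|_2^2+\mathsf n\|u\|^2\le\mathsf n\|u\|^2$$
when $a$ is small enough.

**Step 5: cutting off the wrinkles.** Multiply $G$ by $\zeta(\epsilon x)$, where $\zeta$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Then
$$|G^{(j)}|\le C_jc_0\epsilon^{m-j}\quad\text{for all }j,\qquad|xG'|\le Cc_0\epsilon^{m-2}.$$
For small $c_0$, this gives $G\in\mathcal C_m$ and the stated bound on $G'''$ and $G''''$. The integrands in (3) change only where $|x|>1/\epsilon$. The Gaussian tail bounds the changes in the two integrals by $\mathsf n\|u\|$ and $\mathsf n\|u\|^2$. $\square$

### Proof of Proposition 4.3

The RBF space is dense in $C^1$ on any closed ball, since it contains a fixed Gaussian times every polynomial. Also,
$$\mathcal A_\pi(\phi X_{ij})=\pi^{-1}X_{ij}\cdot\nabla(\pi\phi).$$
Hence $F_\wedge(q)=0$ exactly when the vector measure $\pi^{-1}\nabla g\,q$ has zero distributional curl. Equivalently, this measure is the gradient of a function $U$ of locally bounded variation.

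Such a $U$ is constant on each of the two components of $\mathbb R^d\setminus\mathcal G_0$. Its gradient is therefore a constant multiple of the unit normal times surface measure. So $q$ has surface density proportional to $\pi/|\nabla g|$. Conversely, for $q=\Pi_0$, a multiple of the indicator of the bounded component serves as $U$. $\square$

### Proof of Proposition 5.1

Complex test functions are handled through their real and imaginary parts. For $|\xi|\le1$, put
$$\varphi(x)=-i\int_0^\xi e^{(\nu^2-\xi^2)/2}e^{i\nu x}\,d\nu .$$
Since $\partial_\nu(e^{\nu^2/2}e^{i\nu x})=-ie^{\nu^2/2}\mathcal Ae^{i\nu x}$, we have $\mathcal A\varphi=e^{i\xi x}-e^{-\xi^2/2}$. Moreover, $|\varphi|\le1$, $|\mathcal A\varphi|\le2$ and $\|\varphi\|_2\le C$. The spectrum of $\varphi$ lies in $[-1,1]$.

To approximate the constant $1$ in the variable $y$, let
$$\omega_N(y)=e^{-y^2/2\sigma^2}\sum_{j<N}\frac{(y^2/2\sigma^2)^j}{j!}.$$
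Its squared norm is $\sum_{j<N}\binom{2j}{j}4^{-j}\le N$. On $|y|\le2$, we have $|\omega_N-1|+|\omega_N'|\le Ce^{-N}$.

**Part 2.** The function $\phi=\varphi(x)\omega_N(y)$ has norm at most $C\sqrt N$. On $\{|z|\le1\}$,
$$\mathcal A\phi=\omega_N\mathcal A\varphi+\varphi G'\omega_N'=\mathcal A\varphi+O(e^{-N}).$$
Take expectations under $q$, and then the supremum over $\xi$.

**Part 1.** Fix a real Schwartz function $K$ whose Fourier transform equals $1$ near $0$ and is supported in $[-1,1]$. Let $p=G'$ and $\bar p=p*\Omega K(\Omega\,\cdot)$. The moments of $K$ of positive order vanish, so Taylor's theorem gives
$$|p-\bar p|\le C\Omega^{1-m},\qquad|p'-\bar p'|\le C\Omega^{2-m}.$$
We use the tangent line to the parabola $1+p^2$ at $\bar p$, and set
$$u=\varphi(x)\,\omega_N(y)\,\big(1-\bar p(x)^2,\ 2\bar p(x)\big),\qquad N=\lceil\Omega\rceil .$$
The factors depending on $x$ have bounded $L^2$ norm and spectrum in $[-3\Omega,3\Omega]$. Thus $\|u\|\le Ce^{C\Omega^2}$. By (1),
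$$v_u=\varphi\,\omega_N(1-R),\qquad R=\frac{(p-\bar p)^2}{1+p^2},\qquad|R|+|R'|\le C\Omega^{3-2m}.$$
It follows that $|\mathcal Av_u-\mathcal A\varphi|\le C\Omega^{3-2m}$ on $\{|z|\le1\}$. Finally, $|\mathbb E_q\mathcal Av_u|\le C\|u\|\sqrt{F_\perp(q)}$. $\square$

### Proof of Proposition 5.2

Condition on $z_0$. Then $z_t$ is deterministic, and $x_t$ follows the flow of the field $\mathsf v_t=v_{u_t}+\psi(z_t)bG'$. Let $h_t$ be its conditional density relative to $\gamma$. The change-of-variables formula gives
$$\frac d{dt}\log h_t(x_t)=-\mathcal A\mathsf v_t(x_t).$$
Let $H_t=\mathbb E\log h_t(x_t)\ge0$, where the expectation also averages over $z_0$. Then
$$\dot H_t=-F_\perp(q_t)-\mathbb E\big[\psi(z_t)\,\mathcal A(bG')\big].$$
We have $|\mathcal A(bG')|\le|G''|+|xG'|\le2$ and $\int_0^\infty|\psi(z_t)|\,dt\le|z_0|\le1$. Since $H_0\le\log2$, integration proves the claim. The argument for wedge SVGD is identical. $\square$

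### Proof of Theorem 5.3

Choose $\epsilon$ so that $\delta=T^{-5}$ in Proposition 4.2, that is, $\epsilon^2=c_1/(5\log T)$. Let $x_0\sim h\gamma$. Let $z_0$ be independent and uniform on $[-\delta,\delta]$, or let $z_0=0$. Both choices are warm starts, and the first has $\mathrm{KL}(q_0\|\pi)\le5\log T+C$.

Put $L_t=\int_0^t\|u_s\|\,ds$. By (2), every particle satisfies
$$|z_t|\le\delta,\qquad|x_t-x_0|\le CL_t+\delta .$$
The bounds on the first four derivatives of $G$ give
$$|\nabla\mathcal Av_u|\le C\epsilon^{-2}(1+|x|)\|u\|,\qquad|\nabla(v_u\,\partial_x\mathcal Av_u)|\le C\epsilon^{-2}(1+|x|)\|u\|^2,\tag{6}$$
with gradients taken in $(x,z)$.

Differentiating the definition of $u_t$ yields
$$\frac12\frac d{dt}\|u_t\|^2=\mathbb E_{q_t}\big[v_{u_t}\partial_x\mathcal Av_{u_t}\big]+\mathbb E_{q_t}\big[\psi(z)(bG'\partial_x-\partial_z)\mathcal Av_{u_t}\big].$$
In the first term, compare $(x_t,z_t)$ with $(x_0,0)$ using (6), and then apply (3). In the second, use $|\psi(z_t)|\le\alpha\delta$. The same comparison bounds $u_0$. With $B=C\epsilon^{-2}$, we obtain, as long as $L_t\le1$,
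$$\frac12\frac d{dt}\|u_t\|^2\le B(\delta+L_t)\|u_t\|^2+B\delta\|u_t\|,\qquad\|u_0\|\le B\delta .$$

Suppose $t\le T$ and $L_t\le\sqrt\delta$. For large $T$, Gronwall's inequality gives
$$\|u_s\|\le B\delta(1+s)\,e^{2B\sqrt\delta\,s}\le4BT^{-4}\qquad(s\le t).$$
Hence $L_t\le4BT^{-3}<\sqrt\delta$. By continuity, these bounds hold on all of $[0,T]$.

It follows that $F_\perp(q_t)\le16B^2T^{-8}\le T^{-7}$, and that
$$\mathbb E_{q_t}[\sin x]\ge c\,\epsilon^{2m-3}-C\sqrt\delta\ge c\,(\log T)^{3/2-m}.$$
Since $\mathbb E_{\Pi_0}[\sin x]=0$, the proof is complete. $\square$

### Proof of Corollary 5.4

Theorem 5.3 gives the lower bound. By Proposition 5.2, each flow has a time $t\le T$ at which its Fisher divergence is at most $3/T$. Apply Proposition 5.1 at that time. In part 1, take $\Omega^2=c\log T$ with $c$ small. In part 2, take $N=\lceil\log T\rceil$.

For a general kernel, fix $N>\max(20,4m)$ and repeat the proof of Theorem 5.3 with $\delta=\epsilon^N=T^{-5}$. The continuity argument needs only $B=o(\sqrt T)$, which holds because $N>20$. Also $\sqrt\delta=o(\epsilon^{2m-3})$, because $N>4m$. We obtain $\mathcal E_m^\perp(T)\ge c\,T^{-5(2m-3)/N}$ for large $T$, and $N$ can be arbitrarily large. $\square$

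### Proof of Theorem 6.1

**Part 1.** In this proof, $\chi(r)=(\sin r+\sin2r)/3$. Put
$$N=\lceil\epsilon^{-1/15}\rceil,\qquad\lambda=e^{-N},\qquad J=[1,2],\qquad J^+=[1-\epsilon,2+\epsilon].$$
Define a self-adjoint operator $S$ on $\mathcal H$ by
$$\langle Su,\tilde u\rangle=\int_Jv_u'v_{\tilde u}'\,dx+\lambda\langle u,\tilde u\rangle .$$
Then $\lambda\le S\le C\epsilon^{-2}$. Write $|u|_S=\|S^{1/2}u\|$.

**Step 1: motion requires compression.** We claim that
$$\sup_{J^+}|v_u^{(j)}|\le CN^{j+3/2}\epsilon^{1-j}|u|_S,\qquad0\le j\le3.\tag{7}$$

By Cauchy's estimates, a Taylor polynomial $\bar u$ of degree $O(N)$ approximates $u$ within $e^{-N}\|u\|$ in $C^3([-3,3]^2)$. Therefore
$$\|v_u-v_{\bar u}\|_{C^3(J^+)}\le C\epsilon^{-3}e^{-N/2}|u|_S\le\epsilon|u|_S .$$
In particular, $\|v_{\bar u}'\|_{L^2(J)}\le2|u|_S$, and it suffices to bound the derivatives of $v_{\bar u}$.

Write $v_{\bar u}(x)=V(x,x/\epsilon)$, where
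$$V(x,r)=\frac{\bar u_1(x,\epsilon\chi(r))+\chi'(r)\,\bar u_2(x,\epsilon\chi(r))}{1+\chi'(r)^2},\qquad Z=\partial_rV .$$
Both $(1+\chi'^2)V$ and $(1+\chi'^2)^2Z$ are polynomials in $x$ and trigonometric polynomials in $r$, of degree $O(N)$. With suprema over $J\times\mathbb R$, the Markov and Bernstein inequalities give
$$\|\partial_x^i\partial_r^jV\|_\infty\le CN^{2i+j}\|V\|_\infty\qquad(i+j\le3),\tag{8}$$
and likewise for $Z$. Since $\epsilon N^2\to0$, Taylor expansion in $x$ and Markov's inequality extend these bounds to $J^+$, with a larger constant.

The function $\chi$ vanishes at $r_1=0$, $r_2=\pi$ and $r_3=2\pi/3$. Its slopes there are $P_1=1$, $P_2=1/3$ and $P_3=-1/2$. Choose $d_i$ with
$$\sum d_i=\sum d_iP_i=0,\qquad\sum d_iP_i^2=1,$$
and put $a_i=d_i(1+P_i^2)$. Then $\sum a_i=1$ and $\sum a_iV(x,r_i)=0$. Hence
$$V(x,r)=\sum_ia_i\big(V(x,r)-V(x,r_i)\big),\qquad\text{so}\qquad\|V\|_\infty\le C\|Z\|_\infty .$$

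By (8) for $Z$, we have $|Z|\ge\|Z\|_\infty/2$ on a rectangle with sides $cN^{-2}$ in $x$ and $cN^{-1}$ in $r$. The set of $x\in J$ for which $(x,x/\epsilon\bmod2\pi)$ lies in this rectangle has measure at least $cN^{-3}$. On this set,
$$\epsilon|v_{\bar u}'|=|Z+\epsilon\partial_xV|\ge\big(\tfrac12-C\epsilon N^2\big)\|Z\|_\infty\ge\tfrac14\|Z\|_\infty .$$
Thus $\|V\|_\infty\le CN^{3/2}\epsilon|u|_S$. By (8), $|v_{\bar u}^{(j)}|\le C(N/\epsilon)^j\|V\|_\infty$ on $J^+$. This proves (7).

**Step 2: the equation for the velocity.** Let $T_*\le e^N$ be the largest time up to which all displacements are at most $\epsilon^{3/2}$. For $t\le T_*$, the $x$-marginal of $q_t$ is within $W_\infty$-distance $2\epsilon^{3/2}$ of the uniform law on $J$. Also,
$$\langle\dot u_t,\tilde u\rangle=\mathbb E_{q_t}\big[v_{u_t}(\mathcal Av_{\tilde u})'\big].$$
For the uniform law,
$$\int_Jv_u(\mathcal Av_{\tilde u})'dx=-\int_Jv_u'v_{\tilde u}'\,dx+\big[v_uv_{\tilde u}'\big]_1^2-\int_Jv_u(xv_{\tilde u})'dx .$$
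By (7), the last two terms are at most $CN^4\epsilon|u|_S|\tilde u|_S$ in modulus. Again by (7), the function $v_u(\mathcal Av_{\tilde u})'$ has Lipschitz constant at most $CN^6\epsilon^{-1}|u|_S|\tilde u|_S$ on $J^+$. Consequently, for some operators $\Gamma_t$,
$$\dot u_t=-(S-\lambda)u_t+S^{1/2}\Gamma_tS^{1/2}u_t,\qquad\|\Gamma_t\|\le CN^6\epsilon^{1/2}.$$
At time zero,
$$|\langle u_0,\tilde u\rangle|\le\Big|\big[v_{\tilde u}\big]_1^2-\int_Jxv_{\tilde u}\,dx\Big|+\epsilon^2\sup_{J^+}|(\mathcal Av_{\tilde u})'|\le CN^{7/2}\epsilon\,|\tilde u|_S .$$
That is, $\|S^{-1/2}u_0\|\le CN^{7/2}\epsilon$.

**Step 3: the total displacement.** Let $K_t=e^{\lambda t}Se^{-tS}$. For $t\le e^N$, the spectral theorem gives $\|K_t\|\le C\min(\epsilon^{-2},1/t)$. Hence $\int_0^{T_*}\|K_t\|\,dt\le CN$. Duhamel's formula reads
$$S^{1/2}u_t=K_tS^{-1/2}u_0+\int_0^tK_{t-s}\Gamma_sS^{1/2}u_s\,ds .$$
Taking norms and integrating, we get
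$$\int_0^{T_*}|u_t|_S\,dt\le CN^{9/2}\epsilon+CN^7\epsilon^{1/2}\int_0^{T_*}|u_t|_S\,dt .$$
Since $N^7\epsilon^{1/2}\to0$, the last term can be absorbed into the left side. By (7) with $j=0$, every displacement up to time $T_*$ is at most
$$CN^6\epsilon^2\le C\epsilon^{8/5}<\epsilon^{3/2}.$$
By continuity, $T_*=e^N$. Finally, $\sin x\ge0.8$ on $J^+$ for small $\epsilon$.

**Part 2.** We follow the method of [9]. Let $\bar k(x,x')=k\big((x,G(x)),(x',G(x'))\big)$ and $\kappa=\mathcal A_x\mathcal A_{x'}\bar k$. The wedge particle system and its Fisher divergence are
$$\dot x_i=\frac1n\Big(\sum_{j\ne i}\mathcal A_{x'}\bar k(x_i,x_j)-x_i\Big),\qquad F_\wedge(q_t)=\frac1{n^2}\sum_{i,j}\kappa(x_i,x_j).$$
Here $\kappa(x,x)=x^2+(1+G'(x)^2)/\sigma^2$.

Let $H_t$ be the KL divergence of the joint law of the particles from $\gamma^{\otimes n}$. The change-of-variables formula gives
$$\dot H_t=-\frac1n\,\mathbb E\Big[\sum_{i\ne j}\kappa(x_i,x_j)+\sum_i(x_i^2-1)\Big]\le-n\,\mathbb EF_\wedge(q_t)+1+\frac2{\sigma^2}.$$
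Since $H_0=n\big(\tfrac76+\log\sqrt{2\pi}\big)\le3n$ and $H_T\ge0$,
$$\frac1T\int_0^T\mathbb EF_\wedge(q_t)\,dt\le\frac3T+\frac Cn .$$
Apply part 2 of Proposition 5.1 with $N=\lceil\log T\rceil$, and then Jensen's inequality. $\square$
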